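# Gradient Sign Sensing: A Query-Optimal Monotonicity Tester for High-Dimensional Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study testing whether an $M$-Lipschitz function on $[0,1]^d$ is monotone or $\varepsilon$-far from monotone in $L^p$, for $1\le p\le2$. Let $\kappa=M/\varepsilon$. The best previous tester makes $\widetilde O(\kappa^2\sqrt d)$ directional derivative queries. The factor $\sqrt d$ is optimal for the continuous analogue of pair testers, but the complexity for unrestricted testers has been open. We show that it is $\Theta(\kappa^2\log d)$ for all $\kappa$ between an absolute constant and $d^{1/2-\gamma}$, for any fixed $\gamma>0$. Our tester, *Gradient Sign Sensing* (GraSS), adapts the gradient compressed sensing method of Qiu and Tong to find a negative entry in a dense gradient. It has one-sided error, runs in $O(\log\log d)$ rounds, uses only function values, and assumes no smoothness. The matching lower bound holds for adaptive, two-sided testers that may also query derivatives. We further show that every nonadaptive one-sided tester needs $\Omega(\sqrt d)$ queries, so adaptivity gives an exponential saving.

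**Table 1.** Query bounds for testing monotonicity of Lipschitz functions. FP stands for Ferreira Pinto Jr. See the theorems for the ranges of $\kappa$.

| Type | Source | Testers | Queries |
|---|---|---|---|
| Upper | FP (2023), $p=1$ | nonadaptive, one-sided | $O(\kappa d)$ |
| Upper | FP (2024) | nonadaptive, one-sided | $\widetilde O(\kappa^2\sqrt d)$ |
| Upper | **Theorem 4.2** | adaptive, one-sided | $O(\kappa^2\log d)$ |
| Lower | FP (2024) | derivative-pair testers | $\Omega(\kappa\sqrt d)$ |
| Lower | **Theorem 5.3** | all nonadaptive one-sided testers | $\Omega(\min\{d,\kappa\sqrt d\})$ |
| Lower | **Theorem 5.1** | all testers | $\Omega(\kappa^2\log d)$ |

## 1 Introduction

We consider the problem of deciding, from few queries to a Lipschitz function $f:[0,1]^d\to\mathbb R$, whether $f$ is nondecreasing in every coordinate or
$$\operatorname{dist}_p(f):=\inf_{F\text{ monotone}}\|f-F\|_{L^p([0,1]^d)}>\varepsilon .$$

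Monotonicity is one of the basic properties in property testing (Goldreich et al., 2000). For Boolean functions on the hypercube, a directed isoperimetric inequality yields a tester with about $\sqrt d$ queries (Khot et al., 2018), and adaptivity cannot improve the exponent (Chen et al., 2025).

Ferreira Pinto Jr. (2023) introduced the Lipschitz problem and gave a tester that is linear in $d$. Section 1.3.2 of that paper asks for better testers and for strong lower bounds that do not restrict the tester. Ferreira Pinto Jr. (2024) then proved a directed Poincaré inequality and obtained $\widetilde O(\kappa^2\sqrt d)$ queries, in close parallel with the Boolean case. The accompanying $\sqrt d$ lower bound covers only *derivative-pair testers*, which nonadaptively check comparable pairs or derivatives in nonnegative directions.

We determine the complexity for arbitrary testers, using an idea from zeroth-order optimization. Qiu and Tong (2024), building on Indyk, Price and Woodruff (2011), treat finite differences of a nonlinear function as approximate linear measurements of its gradient. If one coordinate dominates a random group, two queries reveal a random label assigned to it. Discarding the other labels reduces the noise, so the next two queries can use many more labels. Their method estimates approximately sparse gradients of smooth functions. A monotonicity tester has neither sparsity nor smoothness, but it needs only one negative partial derivative.

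Our contributions are the following.

- **Logarithmic tester.** GraSS tests monotonicity with $O(\kappa^2\log d)$ value queries, an exponential improvement in $d$. A random step size removes the need for smoothness.
- **Matching lower bound.** Every tester needs $\Omega(\kappa^2\log d)$ queries, even on linear functions.
- **Necessity of adaptivity.** The factor $\sqrt d$ is unavoidable for all nonadaptive one-sided testers.
- **Other norms.** If the gradient is bounded in $\ell_q$ and $\kappa$ is a large constant, the complexity is $O(\log\log d)$ for $q<2$ and $\widetilde\Theta(d^{1-2/q})$ for $q>2$.

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge4$ and $\log=\log_2$. The letter $C$ denotes an absolute constant that may change from line to line. Unmarked vector norms are Euclidean, $e_i$ is the $i$-th standard basis vector, and $\mathrm i$ is the imaginary unit. For $g\in\mathbb R^d$, let $g_S$ be its restriction to $S\subseteq[d]$, and let $g^-:=\min\{g,0\}$ entrywise. We write $\nabla^-f:=(\nabla f)^-$.

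### 2.2 Assumptions

We use the model of Ferreira Pinto Jr. (2023; 2024).

**Assumption 1 (Lipschitz continuity).** $|f(x)-f(x')|\le M\|x-x'\|$ for all $x,x'\in[0,1]^d$.

By scaling, we take $M=1$ and $\varepsilon=1/\kappa\le1$.

**Assumption 2 (Exact queries).** A *value query* returns $f(x)$. A *derivative query* returns $\langle\nabla f(x),v\rangle$ for a chosen $v\in\mathbb R^d$, or reports that $f$ is not differentiable at $x$.

An *$L^p$ tester* accepts each monotone $f$, and rejects each $f$ with $\operatorname{dist}_p(f)>\varepsilon$, with probability at least $2/3$. It is *one-sided* if it accepts monotone functions with probability 1. A *round* is a batch of queries, and a tester with one round is *nonadaptive*. All algorithms are measurable.

For $p\in[1,2]$ we have $\operatorname{dist}_1\le\operatorname{dist}_p\le\operatorname{dist}_2$. We therefore prove upper bounds for $p=2$ and lower bounds for $p=1$. The upper bounds use the following result.

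**Theorem 2.1 (Ferreira Pinto Jr., 2024, Theorem 1.1).** There is an absolute constant $C_P\ge1$ such that every $f\in H^1((0,1)^d)$, and in particular every Lipschitz $f$, satisfies
$$\operatorname{dist}_2(f)^2\le C_P\,\mathbb E_{x\sim\mathsf{Unif}([0,1]^d)}\|\nabla^-f(x)\|^2 .$$

## 3 GraSS: Gradient Sign Sensing

This section shows how to find a negative entry of an unknown vector $g$ with $\|g\|\le1$. We have a *$\delta$-accurate oracle*, meaning a fixed map $\tilde g$ with $|\tilde g(v)-\langle g,v\rangle|\le\delta$ for all $v$. Section 3.1 treats a group with a dominant negative entry, and Section 3.2 treats general vectors. All proofs are in Appendix A.

The numbers of labels are
$$D_1:=2^{12},\qquad D_{r+1}:=2^{\lfloor(7/6)\log D_r\rfloor}.$$
They are even and satisfy $\max\{4D_r,D_r^{13/12}\}\le D_{r+1}\le D_r^{7/6}$. Let $R$ be the least integer with $D_1\cdots D_R\ge4d$. Then $R=O(\log\log d)$ and $D_R\le2^{12}d^2$. We assume
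$$\delta\le2^{-15}d^{-3},\qquad 1\le L\le L_*:=\lceil\tfrac12\log d\rceil .$$

> **Algorithm 1: Gradient Sign Sensing**
>
> **Input:** oracle $\tilde g$; number of levels $L$. **Output:** an index or $\bot$.
>
> 1. Draw $\ell\sim\mathsf{Unif}\{0,\dots,L\}$. If $\ell=0$, return a uniform $j\in[d]$.
> 2. Set $\tau\gets2^{-\ell-1}$. Put each $i\in[d]$ into $S_0$ independently with probability $\alpha:=\tau^2/(2D_1^3)$.
> 3. For $r=1,\dots,R$:
>    - Draw independent uniform $D_r$-th roots of unity $\zeta_1,\dots,\zeta_d$, called *labels*.
>    - Set $w\gets\sum_{i\in S_{r-1}}\zeta_ie_i$ and $y_r\gets-\tilde g(\operatorname{Re}w)-\mathrm i\,\tilde g(\operatorname{Im}w)$.
>    - If $|y_r|<\tau$, return $\bot$.
>    - Let $\zeta^*$ be a $D_r$-th root of unity nearest to $y_r$. Set $S_r\gets\{i\in S_{r-1}:\zeta_i=\zeta^*\}$.
> 4. If $S_R=\{j\}$, return $j$. Otherwise return $\bot$.

Since $\tau\ge1/(4\sqrt d)$, the oracle changes $y_r$ from its exact value by at most
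$$2\delta\le\tau/D_r.\tag{1}$$

### 3.1 Base case: One dominant negative entry

If a negative entry $g_j$ dominates the group, then $y_r\approx|g_j|\zeta_j$, so the phase of $y_r$ reveals the label of $j$. The first lemma is our version of the shrinking argument of Indyk et al. (2011) and Qiu and Tong (2024). In this subsection, $\tau$ and $S_0$ are fixed.

**Lemma 3.1.** Suppose $j\in S_0$ satisfies $g_j\le-2\tau$ and $\|g_{S_0\setminus\{j\}}\|^2\le\tau^2/D_1^3$. Then Algorithm 1 returns $j$ with probability at least $1/2$.

When $g$ is dense, most groups have no such entry. Running all $R$ iterations on them would cost an extra factor of $\log\log d$. However, positive entries and small negative entries rarely survive an iteration, so the test $|y_r|<\tau$ ends these runs quickly.

**Lemma 3.2.** Suppose $g_i\ge-\tau/4$ for all $i\in S_0$. Then the expected number of iterations is at most $1+8\|g_{S_0}\|^2/\tau^2$.

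### 3.2 General case: Arbitrary gradient

Sampling at a rate proportional to $g_j^2$ leaves so little other mass that $g_j$, if sampled, is likely to dominate. Guessing this rate costs a factor of $L+1$.

**Lemma 3.3.** Let $\|g\|\le1$. Algorithm 1 makes $O(1+R/L)$ oracle calls in expectation. It returns each $j$ with $g_j<0$ and $|g_j|\notin(d^{-1/2},2^{-L}]$ with probability at least $2^{-43}g_j^2/(L+1)$.

For $L=L_*$ the excluded interval is empty. A run then has constant expected cost and finds a negative entry with probability $\Omega(\|g^-\|^2/\log d)$.

## 4 Monotonicity Testing with GraSS

A Lipschitz function need not be nearly linear at any prescribed scale, but it is nearly linear at most scales. Extend $f$ by reflection to a 1-Lipschitz function $\bar f$ on $\mathbb R^d$ that is even and 2-periodic in each coordinate. A value of $\bar f$ costs one value query. With $Z\sim N(0,I_d)$, define
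$$f_h(x):=\mathbb E\,\bar f(x+hZ),\qquad \operatorname{Err}_h(x,v):=\frac{\bar f(x+hv)-\bar f(x)}h-\langle\nabla f_h(x),v\rangle .$$
Then $\|\nabla f_h\|\le1$ and $|f_h-\bar f|\le h\sqrt d$.

**Lemma 4.1.** Let $x,h,v$ be independent. Suppose that $x$ is uniform on $[0,1]^d$, that $h$ is uniform on $J$ distinct integer powers of two, and that the law of $v\in[-1,1]^d$ is invariant under changing the sign of any coordinate. Then $\mathbb E\operatorname{Err}_h(x,v)^2\le3d^2/J$.

In the next algorithm, $c_0$ is a sufficiently small absolute constant, and $C_1,C_2$ are sufficiently large ones.

> **Algorithm 2: Monotonicity testing with GraSS**
>
> Set $\delta\gets c_0\varepsilon d^{-3}$, $J\gets\lceil\delta^{-5}\rceil$, $L\gets L_*$ and $N\gets\lceil C_1\kappa^2L\rceil$. Run $N$ independent copies of the following trial in parallel.
>
> 1. Draw $x\sim\mathsf{Unif}([0,1]^d)$ and $h\sim\mathsf{Unif}\{2^{-J},\dots,2^{-2J+1}\}$.
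> 2. Run Algorithm 1 with $\tilde g(v):=(\bar f(x+hv)-f(x))/h$.
> 3. If it returns $j$ with $x_j+h\le1$ and $f(x+he_j)<f(x)$, **reject**.
>
> **Accept** if no trial rejects, or as soon as more than $C_2N(1+R/L)$ queries would be needed.

**Theorem 4.2.** For all $d\ge4$, $\kappa\ge1$ and $p\in[1,2]$, Algorithm 2 is a one-sided $L^p$ tester. It makes $O(\kappa^2\log d)$ value queries in $O(\log\log d)$ rounds.

## 5 Lower Bounds

Our hard instances are linear functions $f_g(x)=\langle g,x\rangle$. On these, a query of either type is a linear measurement of $g$.

### 5.1 Arbitrary testers

**Theorem 5.1.** For every $\gamma\in(0,1/2)$ there are $c_\gamma>0$ and $d_\gamma$ such that the following holds. If $d\ge d_\gamma$, $1100\le\kappa\le d^{1/2-\gamma}$ and $p\in[1,2]$, then every $L^p$ tester needs at least $c_\gamma\kappa^2\log d$ queries.

We hide spikes of $\Theta(\log d)$ different sizes in dense noise. The noise must be nonnegative. Gaussian noise would need a shift of order $\sqrt{\log d}$ standard deviations, and the resulting Lipschitz constant would cancel the logarithm we want to prove. We instead use
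$$\mathcal N:=\mathbf 1+U+\eta Z,\qquad\eta:=1/\ln d,$$
where $Z\sim N(0,I_d)$ and, independently, the $U_l$ are i.i.d. with density $\rho(w)\propto w^8(1-w)^8$ on $[0,1]$.

For $F:\mathbb R^d\to\mathbb R$, define the fourth difference
$$\Delta_{i,u}F(s):=F(s-ue_i)-4F(s)+6F(s+ue_i)-4F(s+2ue_i)+F(s+3ue_i).$$

**Lemma 5.2.** Let $d$ be sufficiently large. Let $F(s)$ be the acceptance probability of an algorithm that makes at most $m\ge1$ adaptive linear measurements of $s+\mathcal N$. Then, for every $s\in\mathbb R^d$,
$$\sum_{i\in[d]}\sum_u u^{-2}\,|\Delta_{i,u}F(s)|\le Cm,$$
where $u$ ranges over the powers of two in $[\ln^2d,\,d]$.

The right side does not grow with the number of spike sizes. A tester must therefore divide its effort among them, which produces the factor $\log d$.

### 5.2 Nonadaptive one-sided testers

**Theorem 5.3.** For $\kappa\ge50$ and $p\in[1,2]$, every nonadaptive one-sided $L^p$ tester needs at least $d/(6+42\sqrt d/\kappa)$ queries.

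### 5.3 Other norms

**Theorem 5.4.** Let $p\in[1,2]$. Replace Assumption 1 by the promise that $f$ is Lipschitz with $\|\nabla f\|_q\le M$ almost everywhere.

1. For $1\le q<2$, there is a one-sided tester with $O\big(\kappa^2(\frac{\log2\kappa}{2-q}+\log\log d)\big)$ value queries.
2. For $2<q\le\infty$, there is a one-sided tester with $O(\kappa^2d^{1-2/q}\log d)$ value queries. If $\kappa\ge4000$ and $d$ is large, every tester needs $\Omega(\min\{d^{1-2/q},d/\log^4d\})$ queries.

The case $q=\infty$ is the parameterization of Ferreira Pinto Jr. (2023). The linear dependence on $d$ obtained there is thus optimal among all testers, up to logarithmic factors.

## 6 Related Work

### 6.1 Monotonicity testing

Berman et al. (2014) introduced $L^p$ testing. The closest work to ours is that of Ferreira Pinto Jr. (2023; 2024). The first paper proves an unrestricted lower bound $\Omega(\kappa^{d/(d+1)})$ in constant dimension. The tester in the second paper already samples coordinates at a random dyadic rate. It then checks the sign of their sum, and it can use value queries when second derivatives are bounded. Our mean-zero labels replace the $\ell_1$ interference in that sum by $\ell_2$ interference. Theorem 5.3 extends that paper's derivative-pair bound.

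Exponential gains from adaptivity were known for Boolean halfspaces (Belovs and Blais, 2016; Chen et al., 2017). Matching the moments of nonnegative and signed coefficients is the basis of the nonadaptive lower bound of Chen et al. (2015). We use that idea at many scales at once, against adaptive real-valued queries.

### 6.2 Compressed sensing and sketching

Doubly exponential shrinking is due to Indyk et al. (2011), and its use on gradients through finite differences is due to Qiu and Tong (2024). Reading an index from a phase is standard in sparse Fourier algorithms (Hassanieh et al., 2012). Isolating entries by sampling at several rates goes back at least to Indyk and Woodruff (2005).

Lemma 3.3 is a weak form of $\ell_2$ sampling. With derivative queries, combining Theorem 2.1 with the sampler of Monemizadeh and Woodruff (2010) would already give $\kappa^2\operatorname{polylog}d$ queries, although we have not seen this observed. The optimal bound comes from the constant expected cost per trial.

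Price and Woodruff (2013) prove an $\Omega(\log\log d)$ lower bound for adaptive sparse recovery using Gaussian noise. Lemma 4.1 is an elementary square-function estimate in the spirit of Dorronsoro (1985).

## 7 Concluding Remarks

We have shown that testing monotonicity of Lipschitz functions takes $\Theta(\kappa^2\log d)$ queries for $1100\le\kappa\le d^{1/2-\gamma}$. We have not optimized constants. The following questions remain open.

- **Small distances.** Our bounds are not shown to match for $\kappa\ge d^{1/2-o(1)}$. Linear functions can be learned with $d$ queries, so larger lower bounds need nonlinear instances.
- **Noisy values.** Algorithm 2 uses steps as small as $2^{-\operatorname{poly}(d\kappa)}$ and relies on accurate answers. What is the complexity under evaluation noise?
- **Fewer rounds.** One-sided testers need $\Omega(\sqrt d)$ queries in one round and reach the optimum in $O(\log\log d)$ rounds. We have not determined the trade-off in between.

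## References

- Belovs, A. and Blais, E. A polynomial lower bound for testing monotonicity. *STOC*, 2016.
- Berman, P., Raskhodnikova, S., and Yaroslavtsev, G. $L_p$-testing. *STOC*, 2014.
- Chen, M., Chen, X., Cui, H., Pires, W., and Stockwell, J. Boolean function monotonicity testing requires (almost) $n^{1/2}$ queries. Preprint, 2025.
- Chen, X., De, A., Servedio, R., and Tan, L.-Y. Boolean function monotonicity testing requires (almost) $n^{1/2}$ non-adaptive queries. *STOC*, 2015.
- Chen, X., Servedio, R., Tan, L.-Y., and Waingarten, E. Adaptivity is exponentially powerful for testing monotonicity of halfspaces. *RANDOM*, 2017.
- Dorronsoro, J. R. A characterization of potential spaces. *Proc. AMS*, 95, 1985.
- Ferreira Pinto Jr., R. Directed Poincaré inequalities and $L^1$ monotonicity testing of Lipschitz functions. *RANDOM*, 2023. arXiv:2307.02193.
- Ferreira Pinto Jr., R. Directed isoperimetry and monotonicity testing: A dynamical approach. *FOCS*, 2024. arXiv:2404.17882.
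- Goldreich, O., Goldwasser, S., Lehman, E., Ron, D., and Samorodnitsky, A. Testing monotonicity. *Combinatorica*, 20, 2000.
- Hassanieh, H., Indyk, P., Katabi, D., and Price, E. Nearly optimal sparse Fourier transform. *STOC*, 2012.
- Indyk, P., Price, E., and Woodruff, D. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- Indyk, P. and Woodruff, D. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
- Khot, S., Minzer, D., and Safra, M. On monotonicity testing and Boolean isoperimetric-type theorems. *SIAM J. Comput.*, 47, 2018.
- Monemizadeh, M. and Woodruff, D. 1-pass relative-error $L_p$-sampling with applications. *SODA*, 2010.
- Price, E. and Woodruff, D. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- Qiu, R. and Tong, H. Gradient compressed sensing: A query-efficient gradient estimator for high-dimensional zeroth-order optimization. *ICML*, 2024. arXiv:2405.16805.

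## Appendix A Proofs

### A.1 Preliminaries

We record two elementary facts for the lower bounds.

**Lemma A.1.** $\operatorname{dist}_1(f_g)\ge\|g^-\|/6$.

*Proof.* Assume $g^-\ne0$, and let $\psi(x):=\sum_{i:g_i<0}|g_i|(x_i-\frac12)$. The function $\operatorname{sgn}\psi$ is monotone and has mean zero. By Harris's inequality, monotone functions of independent variables are nonnegatively correlated. Hence $\mathbb E[F\operatorname{sgn}\psi]\ge0$ for every integrable monotone $F$.

Also $\mathbb E[f_g\operatorname{sgn}\psi]=-\mathbb E|\psi|$, so $\|F-f_g\|_{L^1}\ge\mathbb E|\psi|$. We have $\mathbb E\psi^2=\|g^-\|^2/12$ and $\mathbb E\psi^4\le3(\mathbb E\psi^2)^2$. Hölder's inequality gives
$$\mathbb E|\psi|\ge(\mathbb E\psi^2)^{3/2}(\mathbb E\psi^4)^{-1/2}\ge\|g^-\|/6.\qquad\square$$

A *strategy* on $x\in\mathbb R^n$ deterministically makes a bounded number of adaptive linear measurements and may stop adaptively. An *observable* is a measurable function of its answers.

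We will use the following standard fact. Adaptively chosen orthonormal measurements of a standard Gaussian vector are i.i.d. $N(0,1)$. This follows by induction, because the unmeasured component is conditionally standard Gaussian.

**Lemma A.2.** Let $k(x)\in\mathbb R^n$ be observable and orthogonal to every vector measured on $x$. Then $x\mapsto x+k(x)$ preserves all observables and preserves Lebesgue measure.

*Proof.* By induction over the measurements, the answers do not change. This proves the first claim.

Orthonormalize the measured vectors as they are chosen, dropping dependent ones. When the strategy stops, complete them to an orthonormal basis that depends only on the answers. The map from $x$ to its coordinates in this adaptive basis is a bijection. It preserves the norm and the standard Gaussian measure, so it preserves Lebesgue measure.

In these coordinates, the event of stopping after $t$ vectors depends only on the first $t$ coordinates. On that event, $x\mapsto x+k(x)$ fixes these coordinates and translates the others by a function of them. Fubini's theorem finishes the proof. $\square$

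### A.2 Proof of Lemma 3.1

Draw all labels in advance. Let $A_r$ be the set of $i\in S_0\setminus\{j\}$ whose labels agree with those of $j$ in iterations $1,\dots,r$. Let $E_r$ be the event $\|g_{A_r}\|^2\le\tau^2/D_{r+1}^3$. The event $E_0$ holds by hypothesis.

Condition on the labels of the first $r-1$ iterations, and suppose $E_{r-1}$ holds. The sum $z_r:=\sum_{i\in A_{r-1}}g_i\zeta_i$ has $\mathbb E|z_r|^2\le\tau^2/D_r^3$. Also $\mathbb E\|g_{A_r}\|^2\le\tau^2/D_r^4$. By Markov's inequality,
$$\mathbb P(|z_r|>\tau/D_r)\le D_r^{-1},\qquad \mathbb P(E_r\text{ fails})\le D_{r+1}^3/D_r^4\le D_r^{-1/2}.$$
These bounds sum over $r$ to at most $1/16$. In addition, $\mathbb P(A_R\neq\varnothing)\le d/(D_1\cdots D_R)\le1/4$.

Suppose none of these failures occurs, and assume inductively that $S_{r-1}=A_{r-1}\cup\{j\}$. By (1),
$$\big|y_r-|g_j|\zeta_j\big|\le2\tau/D_r\le|g_j|/D_r .$$
Thus $|y_r|\ge\tau$, and the angle between $y_r$ and $\zeta_j$ is at most $\arcsin(1/D_r)<\pi/D_r$. Hence $\zeta^*=\zeta_j$ and $S_r=A_r\cup\{j\}$. In particular, $S_R=\{j\}$. $\square$

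### A.3 Proof of Lemma 3.2

Set $S_r=\varnothing$ if the run has returned $\bot$ by iteration $r$. Condition on the first $r-1$ iterations, fix $i\in S_{r-1}$, and write $D=D_r$. By (1),
$$y_r=-g_i\zeta_i+z+e,\qquad z:=-\sum_{l\in S_{r-1}\setminus\{i\}}g_l\zeta_l,\qquad|e|\le\tau/D .$$

Suppose $i\in S_r$. Then $|y_r|\ge\tau$ and $|\arg(y_r/\zeta_i)|\le\pi/D$. From $z/\zeta_i=y_r/\zeta_i+g_i-e/\zeta_i$ we obtain
$$\operatorname{Re}\frac z{\zeta_i}\ge|y_r|\cos\frac\pi D-\frac\tau4-\frac\tau D\ge\frac{|y_r|}2,\qquad\Big|\operatorname{Im}\frac z{\zeta_i}\Big|\le\frac{(\pi+1)|y_r|}D .$$
So $z\ne0$ and $|\arg(z/\zeta_i)|<3\pi/D$. Given $z$, at most three labels satisfy this, and $z$ is independent of $\zeta_i$. Therefore $i$ survives with probability at most $3/D\le1/2$, and
$$\mathbb E\|g_{S_r}\|^2\le2^{-r}\|g_{S_0}\|^2 .$$

Iteration $r+1$ runs only if $|\sum_{i\in S_{r-1}}g_i\zeta_i|\ge\tau/2$ in iteration $r$. By Markov's inequality, this has probability at most $4\cdot2^{-(r-1)}\|g_{S_0}\|^2/\tau^2$. Summing over $r\ge1$ proves the lemma. $\square$

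### A.4 Proof of Lemma 3.3

If $|g_j|\le d^{-1/2}$, then level $0$ returns $j$ with probability $1/d\ge g_j^2$.

Otherwise $2^{-L}<|g_j|\le1$, so some level $\ell\in[L]$ has $2\tau<|g_j|\le4\tau$. At that level, $j\in S_0$ with probability $\alpha\ge g_j^2/(32D_1^3)$. Independently, Markov's inequality gives $\|g_{S_0\setminus\{j\}}\|^2\le2\alpha=\tau^2/D_1^3$ with probability at least $1/2$. By Lemma 3.1, this level returns $j$ with probability at least $g_j^2/(128D_1^3)=2^{-43}g_j^2$. Each level is chosen with probability $1/(L+1)$.

For the cost, write $\tau_\ell,\alpha_\ell$ for the parameters at level $\ell\ge1$. By Lemma 3.2, the expected number of iterations at this level is at most
$$1+8\alpha_\ell/\tau_\ell^2+R\,\alpha_\ell\,\#\{i:|g_i|>\tau_\ell/4\}.$$
For each $i$ we have $\sum_{\ell:\tau_\ell<4|g_i|}\tau_\ell^2\le\frac{64}3g_i^2$. The last terms therefore sum over $\ell$ to at most $R$. Averaging over levels gives at most $2+R/(L+1)$ iterations, each with two oracle calls. $\square$

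### A.5 Proof of Lemma 4.1

Write $\bar f(x)=\sum_{\xi\in\pi\mathbb Z^d}c_\xi e^{\mathrm i\langle\xi,x\rangle}$. Since $\bar f$ is 1-Lipschitz, Parseval's identity gives $\sum_\xi\|\xi\|^2|c_\xi|^2\le1$.

For fixed $v$, the Fourier coefficient of $\operatorname{Err}_h(\cdot,v)$ at $\xi$ is $c_\xi\chi_h(\xi)$, where
$$\chi_h(\xi)=\frac{e^{\mathrm ih\langle\xi,v\rangle}-1}h-\mathrm i\langle\xi,v\rangle e^{-h^2\|\xi\|^2/2}.$$
Let $t=h\|\xi\|$, and recall that $\|v\|\le\sqrt d$ and $d\ge4$.

- If $t\le1$, then $|\chi_h(\xi)|\le\|\xi\|(dt/2+\sqrt d\,t^2/2)\le dt\|\xi\|$.
- If $t>1$, then $|\chi_h(\xi)|\le\|\xi\|(2+\sqrt d)/t\le d\|\xi\|/t$.

Summing two geometric series over the powers of two gives $\sum_h|\chi_h(\xi)|^2\le3d^2\|\xi\|^2$. Hence
$$\sum_h\mathbb E_{x\sim\mathsf{Unif}([-1,1]^d)}\operatorname{Err}_h(x,v)^2\le3d^2 .$$

By evenness, $\operatorname{Err}_h(x,v)$ is unchanged when the same coordinates of $x$ and $v$ are negated. After averaging over $v$, we may therefore replace $[-1,1]^d$ by $[0,1]^d$. Averaging over $h$ finishes the proof. $\square$

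### A.6 Proof of Theorem 4.2

The tester rejects only when it has found a violating pair inside the cube, so it is one-sided. It uses at most $R+1$ rounds, and its budget is $O(\kappa^2(L+R))=O(\kappa^2\log d)$. It remains to prove soundness. Suppose $\operatorname{dist}_2(f)>\varepsilon$, and consider one trial.

**Accuracy.** Draw the randomness of Algorithm 1 in advance. For each $r\le R$, each possible sequence of roots $\zeta^*$ from the earlier iterations determines two query directions. There are $2\sum_{r\le R}D_1\cdots D_{r-1}\le16d$ such directions in total.

Each of them is independent of $(x,h)$. Its law is invariant under sign changes, because $D_r$ is even. Lemma 4.1 thus bounds its mean squared error by $3d^2/J$. Applying the lemma to a uniform choice of $\pm e_j$ gives the bound $6d^2/J$ for each $e_j$.

Let $\mathcal B$ be the event that one of these directions, or some $e_j$, has error greater than $\delta$. Then
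$$\mathbb P(\mathcal B)\le\frac{54d^3}{J\delta^2}\le\delta^2 .$$
Since $h\le1/J\le\delta^5$, we also have $\mathbb P(\max_jx_j>1-h)\le\delta^2$.

**Rejection probability.** Given $(x,h)$, let $g=\nabla f_h(x)$. Define an ideal oracle by replacing every answer whose error exceeds $\delta$ by the exact value $\langle g,v\rangle$. This oracle is $\delta$-accurate, and the ideal and actual runs agree outside $\mathcal B$.

By Lemma 3.3, the ideal run returns some $j$ with $g_j<-\delta$ with probability at least $2^{-43}(\|g^-\|^2-d\delta^2)/(L+1)$. Outside the two bad events above, such an index causes rejection.

For every $h$ in our range, $\operatorname{dist}_2(f_h)\ge\varepsilon-h\sqrt d\ge\varepsilon/2$. Theorem 2.1 gives $\mathbb E\|g^-\|^2\ge\varepsilon^2/(4C_P)$. A trial therefore rejects with probability at least
$$\frac{2^{-43}}{L+1}\Big(\frac{\varepsilon^2}{4C_P}-d\delta^2\Big)-2\delta^2=\Omega(\varepsilon^2/L),\tag{2}$$
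provided $c_0$ is small enough.

**Budget.** A trial makes at most $2R+2$ queries. By Lemma 3.3 and the bound on $\mathbb P(\mathcal B)$, its expected cost is $O(1+R/L)$. Choose $C_1$ so that, without the budget, some trial rejects with probability at least $5/6$. By Markov's inequality, we can choose $C_2$ so that the budget is exceeded with probability at most $1/6$. $\square$

### A.7 Proof of Lemma 5.2

By averaging, we may assume the algorithm is deterministic. We may also assume that $m\le d$ and that it measures exactly $m$ orthonormal vectors $v_1,\dots,v_m$. After subtracting the known contribution of $\mathbf 1$, its answers are
$$y_t=\langle v_t,s+U\rangle+\eta\xi_t,\qquad\xi_t:=\langle v_t,Z\rangle .$$
Given $U$, the $\xi_t$ are i.i.d. $N(0,1)$. Thus $W:=(U,\xi)\in\mathbb R^{d+m}$ has a product density $\mu$ that does not depend on $s$. Identify $s$ with $(s,0)$. We regard the algorithm as a strategy on $X=s+W$ that measures the vectors $(v_t,\eta e_t)$.

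**Step 1: Reveal heavily queried coordinates.** Define
$$B_t:=\Big\{l\in[d]:\sum_{r\le t}v_{r,l}^2>\eta^4\Big\},\qquad\text{so that}\quad|B_m|\le m\eta^{-4}.$$
Extend step $t$ by also measuring $X_l$ for every $l\in B_t\setminus B_{t-1}$. These extra answers do not affect the vectors $v_t$ or the decision.

Let $P_t$ be the orthogonal projection onto the span of everything measured through step $t$, with $P_0=0$. Both $B_t$ and $P_t$ are determined by $y_1,\dots,y_{t-1}$.

Put $\sigma_i:=\|P_me_i\|^2$. We have $\operatorname{tr}P_m\le m+|B_m|$, and $\sigma_i=1$ for $i\in B_m$. Hence $\sum_{i\in[d]\setminus B_m}\sigma_i\le m$, and on every run
$$\sum_{i\in[d]}\min\{\sigma_i,\eta^4\}\le2m.\tag{3}$$

**Step 2: Stop before a spike becomes visible.** Fix $i$ and $u$, and let
$$T:=\max\{t\le m:\|P_te_i\|\le1/u\},\qquad z:=P_Te_i,\qquad\omega:=\min\{\sigma_i,u^{-2}\}.$$
The norms $\|P_te_i\|$ are nondecreasing in $t$, and $P_t$ is known before step $t$. Stopping after step $T$ therefore defines a strategy. In Steps 2–4, "observable" refers to this stopped strategy.

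Both $z$ and $\omega$ are observable: $\omega=\|z\|^2$ if $T=m$, and $\omega=u^{-2}$ otherwise. In either case $\|z\|^2\le\omega<1$. This implies $i\notin B_T$, so
$$z_l=\langle e_i,P_Te_l\rangle=0\qquad\text{for all }l\in B_T.\tag{4}$$
Let $\mathbb E_\theta$ and $\mathbb P_\theta$ refer to the input $X=s+\theta e_i+W$, and define
$$\Psi(\theta):=\mathbb E_\theta\,\omega^2+d^{-9}.$$

**Step 3: Control the unrevealed noise.** Let $b_l:=1/(U_l(1-U_l))$ for $l\le d$, and let $b_l:=1$ for $l>d$. Our choice of $\rho$ gives $\mathbb Eb_l^8\le C$. Set $\Gamma^2:=\sum_lz_l^2b_l^2$. We claim that
$$\mathbb E_\theta\Gamma^4\le C\,\Psi(\theta).\tag{5}$$

Fix $l\le d$. On the event $l\notin B_T$, define
$$\nu:=\eta^{-2}\sum_{r\le T}v_{r,l}^2\le\eta^2,\qquad\Lambda:=\eta^{-1}\sum_{r\le T}v_{r,l}\xi_r,\qquad\Lambda_0:=\Lambda+\nu U_l .$$
Condition on $T$, on $y_1,\dots,y_T$, and on all $U_k$ with $k\ne l$. On the event $l\notin B_T$, these data determine all observables. They also determine each $\xi_r+v_{r,l}U_l/\eta$ for $r\le T$, and hence $\Lambda_0$.

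Multiplying the Gaussian likelihoods of the answers shows that the conditional density of $U_l$ is proportional to
$$\rho(w)\exp(w\Lambda_0-w^2\nu/2).$$
If $|\Lambda_0|\le2$, the exponent varies by at most 3 on $[0,1]$. The conditional density is then at most $e^3\rho$.

If $|\Lambda_0|>2$, then $|\Lambda|>1$. On the event $l\notin B_T$ we can write
$$\Lambda=\sum_{r\le m}\eta^{-1}v_{r,l}\,1_{\{r\le T,\ l\notin B_r\}}\,\xi_r .$$
The coefficient of $\xi_r$ is determined by $U,\xi_1,\dots,\xi_{r-1}$, and the squared coefficients always sum to at most $\eta^2$. The exponential martingale bound gives, for large $d$,
$$\mathbb P_\theta(l\notin B_T,\ |\Lambda_0|>2)\le2e^{-1/(2\eta^2)}\le d^{-20}.$$

The observable $\varphi_l:=\|z\|^2z_l^2$ lies in $[0,1]$ and, by (4), vanishes when $l\in B_T$. Use the density bound when $|\Lambda_0|\le2$, and the Cauchy–Schwarz inequality otherwise. This yields
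$$\mathbb E_\theta[\varphi_lb_l^4]\le C\,\mathbb E_\theta\varphi_l+Cd^{-10}.$$
The same bound is trivial for $l>d$. By Cauchy–Schwarz, $\Gamma^4\le\sum_l\varphi_lb_l^4$. Also $\sum_l\varphi_l=\|z\|^4\le\omega^2$. Summing over $l$ proves (5).

**Step 4: Differentiate in the spike size.** Let $\varphi$ be a bounded observable. The vector $\theta(e_i-z)$ is observable and orthogonal to all measured vectors. By Lemma A.2,
$$\mathbb E_\theta\varphi=\int\varphi(x)\,\mu(x-s-\theta e_i)\,dx=\int\varphi(x)\,\mu(x-s-\theta z(x))\,dx .$$

The density $\mu$ is four times continuously differentiable. Its derivatives through order four have Gaussian decay and vanish wherever $\mu$ does. Since $\|z\|\le1$, we may differentiate the last integral in $\theta$. Applying Lemma A.2 again to undo the translation gives
$$\frac{d^k}{d\theta^k}\mathbb E_\theta\varphi=\mathbb E_\theta[\varphi H_k],\qquad H_k:=\frac{((-\partial_z)^k\mu)(W)}{\mu(W)},\qquad k\le4.\tag{6}$$
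Here $z$ is held fixed in the directional derivative $\partial_z$.

Put $a_k:=(\partial_z^k(-\ln\mu))(W)$. Then
$$H_1=a_1,\qquad H_4=a_1^4-6a_1^2a_2+3a_2^2+4a_1a_3-a_4 .$$
Because $\mu$ is a product density, $|a_k|\le C\sum_l|z_l|^kb_l^k\le C\Gamma^k$ for $k=2,3,4$. Also $\mathbb E_\theta a_1^4<\infty$, since $|a_1|\le\|\nabla\ln\mu(W)\|$.

Taking $\varphi=1$ in (6) gives $\mathbb E_\theta H_4=0$. Hence
$$\mathbb E_\theta a_1^4\le C\,\mathbb E_\theta\big[a_1^2\Gamma^2+|a_1|\Gamma^3+\Gamma^4\big].$$
Young's inequality and (5) now give
$$\mathbb E_\theta a_1^4\le C\Psi(\theta),\qquad\mathbb E_\theta|H_4|\le C\Psi(\theta).\tag{7}$$

Next take $\varphi=\omega^2$ in (6). By Hölder's inequality, (7) and $\omega\le u^{-2}$,
$$|\Psi'(\theta)|\le(\mathbb E_\theta\,\omega^{8/3})^{3/4}(\mathbb E_\theta a_1^4)^{1/4}\le(u^{-4/3}\Psi(\theta))^{3/4}(C\Psi(\theta))^{1/4}\le\frac Cu\Psi(\theta).$$
Consequently $\Psi(\theta)\le C\Psi(0)$ for $|\theta|\le3u$.

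Finally, split the acceptance probability as
$$F(s+\theta e_i)=\mathbb P_\theta(\text{accept},\,T=m)+\mathbb P_\theta(\text{accept},\,T<m).$$
The first event is observable. By (6) and (7), the fourth derivative of its probability has absolute value at most $C\Psi(\theta)$. The second probability is at most $u^4\Psi(\theta)$, because $\omega=u^{-2}$ when $T<m$. Therefore
$$|\Delta_{i,u}F(s)|\le Cu^4\Psi(0)=Cu^4\big(\mathbb E_0\min\{\sigma_i,u^{-2}\}^2+d^{-9}\big).\tag{8}$$

**Step 5: Sum over sizes and coordinates.** The law $\mathbb P_0$ is the same for all $i$ and $u$. Let $\bar\sigma_i:=\min\{\sigma_i,\eta^4\}$. Since $u^{-2}\le\eta^4$, summing two geometric series gives
$$\sum_uu^2\min\{\sigma_i,u^{-2}\}^2=\sum_u\min\{u^2\bar\sigma_i^2,u^{-2}\}\le3\bar\sigma_i .$$
Multiply (8) by $u^{-2}$ and sum over $i$ and $u$. By (3) and $\sum_uu^2\le2d^2$, the total is at most $C(6m+2d^{-6})=O(m)$. $\square$

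### A.8 Proof of Theorem 5.1

Let $\mathcal U$ be the set of powers of two in $[\ln^2d,\,d^{\gamma/2}]$. For large $d$, its size is $K=\Theta(\gamma\log d)$. Put $\lambda:=(1100\varepsilon)^2/K$, so that $\lambda K\le1$.

For $\beta\in[0,1]$, build a random vector $s_\beta$ as follows. For each $i\in[d]$ and $u\in\mathcal U$, add independent Poisson numbers of spikes with these means:

| Spike | $-ue_i$ | $ue_i$ | $2ue_i$ | $3ue_i$ |
|---|---|---|---|---|
| Mean count | $\beta\lambda/u^2$ | $6\beta\lambda/u^2$ | $4(1-\beta)\lambda/u^2$ | $\beta\lambda/u^2$ |

Define $g_\beta:=(s_\beta+\mathcal N)/(45\sqrt d)$, with $\mathcal N$ independent of $s_\beta$.

**The instances are valid.** With probability $1-o(1)$, all entries of $\mathcal N$ lie in $[0,3]$. Each entry of $s_\beta$ has variance $16\lambda K\le16$ and mean $8\lambda\sum_u1/u\le1$. By Markov's inequality, $\|s_\beta\|\le42\sqrt d$ with probability at least $0.99$. On these events $\|g_\beta\|\le1$, and $f_{g_0}$ is monotone.

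For $\beta=1$, let $Y_i=u^2$ if coordinate $i$ receives exactly one spike and that spike is $-ue_i$. Otherwise let $Y_i=0$. The mean number of spikes per coordinate is $o(1)$, so $\mathbb EY_i\ge\lambda K/2$.

The $Y_i$ are independent and at most $d^\gamma$, while $d\lambda K\ge d^{2\gamma}$. By Chebyshev's inequality, $\sum_iY_i\ge d\lambda K/4$ with probability $1-o(1)$. Since $3-u\le-u/2$, Lemma A.1 then gives
$$\operatorname{dist}_1(f_{g_1})\ge\frac{\sqrt{d\lambda K}/4}{6\cdot45\sqrt d}=\frac{1100}{1080}\,\varepsilon>\varepsilon .$$

Each instance is thus valid with probability at least $0.98$. Take a tester with $m\ge1$ queries, and cut it off after $m$ queries on invalid inputs. Let $F(s)$ be its acceptance probability on the linear function with gradient $(s+\mathcal N)/(45\sqrt d)$. Then
$$\mathbb EF(s_0)-\mathbb EF(s_1)\ge1/4 .$$

**The instances are hard to distinguish.** If $n$ is Poisson with mean $a$ and $\phi$ is bounded, then $\frac d{da}\mathbb E\phi(n)=\mathbb E[\phi(n+1)-\phi(n)]$. Applying this to each spike count gives
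$$\frac d{d\beta}\mathbb EF(s_\beta)=\lambda\sum_{i\in[d]}\sum_{u\in\mathcal U}u^{-2}\,\mathbb E\,\Delta_{i,u}F(s_\beta).$$
By Lemma 5.2,
$$|\mathbb EF(s_0)-\mathbb EF(s_1)|\le C\lambda m.\tag{9}$$
Hence $m\ge1/(4C\lambda)=\Omega(\gamma\kappa^2\log d)$. $\square$

### A.9 Proof of Theorem 5.3

Let $a:=1/(2\sqrt d)$ and $b:=2a+7\varepsilon$. Draw $w$ uniformly from $[a/2,3a/2]^d$ and $j$ uniformly from $[d]$, and set $g:=w-be_j$. Then $\|g\|^2\le9/16+b^2\le1$ and $g_j\le-7\varepsilon$. By Lemma A.1, the tester must reject $f_g$ with probability at least $2/3$.

Every vector in $[0,2a]^d$ defines a monotone 1-Lipschitz function. By one-sidedness and Fubini's theorem, almost every choice of the tester's coins accepts almost every vector in this box. Fix such coins. Let $V$ be the span of the $m$ measurement vectors, and define
$$t_j:=\max\{|v_j|:v\in V,\ \|v\|_1\le1\}.$$

By Auerbach's lemma, $(V,\|\cdot\|_1)$ has a basis of unit vectors $v^{(k)}$ whose coefficient functionals have norm 1. Hence $t_j\le\sum_k|v^{(k)}_j|$, and $\sum_jt_j\le m$.

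By the Hahn–Banach theorem, there is a vector $z$ with $\|z\|_\infty=t_j$ and $\langle z,v\rangle=v_j$ for all $v\in V$. The vectors $g$ and $w-bz$ then produce the same answers. If $t_j\le a/(2b)$, then $w-bz$ is uniform on a box inside $[0,2a]^d$, so the tester accepts almost surely.

At most $2bm/a$ indices have $t_j>a/(2b)$. Therefore $2bm/(ad)\ge2/3$, which rearranges to $m\ge d/(6+42\varepsilon\sqrt d)$. $\square$

### A.10 Proof of Theorem 5.4

**Part 1.** The promise implies Assumption 1. Reflection and averaging preserve the $\ell_q$ bound, so $g=\nabla f_h(x)$ has $\|g\|_q\le1$. Run Algorithm 2 with
$$L:=\min\Big\{L_*,\ \Big\lceil\frac{\log(8C_P\kappa^2)}{2-q}\Big\rceil\Big\}.$$
If $L<L_*$, the entries excluded in Lemma 3.3 have total squared mass at most $2^{-L(2-q)}\le\varepsilon^2/(8C_P)$. Subtracting this amount inside (2) leaves a rejection probability of $\Omega(\varepsilon^2/L)$. The rest of Section A.6 is unchanged, and the budget is $O(\kappa^2(L+R))$.

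**Part 2.** The upper bound follows from Theorem 4.2 and $\|\nabla f\|_2\le d^{1/2-1/q}$.

For the lower bound, let $u$ be the least power of two that is at least $\max\{d^{1/q},\ln^2d\}$. Use the construction of Section A.8 with $\mathcal U=\{u\}$ and $\lambda=5u^2/d$, and set $g_\beta:=(s_\beta+\mathcal N)/(303u)$.

The total number of spikes is Poisson with mean at most 40. By Chebyshev's inequality, it exceeds 100 with probability at most $0.012$. With probability $1-o(1)$, the spikes occupy distinct coordinates and $\mathcal N\in[0,3]^d$. For $\beta=1$, a negative spike is present with probability $1-e^{-5}$.

Hence, for each $\beta\in\{0,1\}$, the following hold with probability at least $0.98$:

- $\|g_\beta\|_q\le(300u+3d^{1/q})/(303u)\le1$.
- If $\beta=0$, the function $f_{g_0}$ is monotone.
- If $\beta=1$, Lemma A.1 gives $\operatorname{dist}_1(f_{g_1})\ge(u/2)/(6\cdot303u)>1/4000$.

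As before, the two acceptance probabilities differ by at least $1/4$. Inequality (9) gives $m=\Omega(1/\lambda)=\Omega(d/u^2)$, as claimed. $\square$
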